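\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\journalname{}
\begin{document}

\title{Bistability or Unbounded Adaptation in Control-Based Continuation of Multi-Dimensional Systems with Unmodeled Time-Periodic Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bistability or Unbounded Adaptation in Control-Based Continuation}
\institute{}
\maketitle

\begin{abstract}
Control-based continuation relies on a closed loop whose periodic steady state is independent of initial conditions. Li and Dankowicz obtained this property for scalar systems with unmodeled nonlinearities by means of a diverging adaptive gain, and left the multi-dimensional case open. This paper considers plants $\dot q=Aq+b(u+f(t,q))$ with $A$ Hurwitz, $b$ and $Ab$ linearly independent, and $f$ bounded, time-periodic, and of unknown slope. We prove a dichotomy for every finite-dimensional, locally Lipschitz controller that has the period of the plant and is at least as smooth as the plant class. Suppose that the steady state is independent of initial conditions for an open set of additive excitations. Then either the controller state tends to infinity for generic excitations in that set, or a further nonlinearity of arbitrarily small amplitude creates two periodic steady states, each of which attracts an open set of initial conditions. A quantitative version holds for controllers of any architecture whose steady state depends continuously on the excitation. To handle all time-periodic springs of stiffness at most $L$, they need a bandwidth of order $\sqrt L$ even when the spring is absent. Constant gains attain this order for minimum-phase plants. Conversely, a design with a diverging gain gives independence of initial conditions in every dimension when $f$ has bounded continuous first derivatives. The dichotomy fails for scalar plants.
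\keywords{Control-based continuation \and Adaptive control \and Unmodeled nonlinearities \and Fundamental limitations}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Control-based continuation allows an experimenter to follow stable and unstable periodic orbits without a model of the experiment \cite{BartonSieber,Raze,SieberKrauskopf}. A feedback loop compares the measured response with a periodic reference $r$ and generates a control input $u$. Once transients have died out, the input is recorded, and a root-finding algorithm adjusts $r$ until the input vanishes. What remains is a periodic orbit of the uncontrolled system.

The root-finding algorithm treats the steady state as a function of $r$. The steady state should therefore not depend on the state in which the previous run left the plant and the controller. In the terminology of \cite{Pavlov}, one asks for a form of convergent dynamics. For matched nonlinearities, a large constant gain provides this, but the required gain depends on a bound for the slope of the nonlinearity. Adaptive control is attractive because it promises to do without such a bound.

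Li and Dankowicz developed adaptive designs for this purpose, first for linear systems \cite{LiDankowicz2021} and then for nonlinearities of known structure under persistent excitation \cite{LiDankowicz}. Rezaee and Renson \cite{RezaeeRenson} obtained non-invasive tracking without persistent excitation or a known stable linear part, again for a known structure. For unmodeled nonlinearities, the design in \cite{LiDankowicz} is restricted to scalar plants. It converges slowly, and its gain diverges unless $r$ is already an orbit. For multi-dimensional plants, that paper reports candidate designs with bounded response and identifies two missing properties: asymptotically stable limit cycle dynamics, and a steady-state input that is independent of initial conditions.

We show that, without a slope bound, no finite-dimensional smooth design has both properties, apart from degenerate designs whose steady-state input is locally constant on an open dense set of excitations. This follows from a dichotomy (Theorem~\ref{thm:main}), which holds whenever the input vector is not an eigenvector of the linear part. A controller that produces a unique steady state for an open set of excitations either has a diverging state for generic excitations, or is made bistable by a time-periodic nonlinearity of arbitrarily small amplitude. No structure is imposed on the controller, and its steady states need not be hyperbolic or Lyapunov stable.

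Three further results delimit this obstruction. If a stiffness bound $L$ is known, a controller of any architecture with a unique, continuously varying steady state must use a bandwidth of order $\sqrt L$ already on linear plants (Theorem~\ref{thm:bandwidth}). For minimum-phase plants, this is the order used by a constant gain tuned for the worst case. If divergence is accepted, independence of initial conditions can be achieved in every dimension for $C^1$ nonlinearities (Theorem~\ref{thm:positive}). Finally, the dichotomy is false for scalar plants (Proposition~\ref{prop:scalar}).

Several known limitations of feedback are related to these results. The internal model principle \cite{FrancisWonham,Sontag} and the obstruction to exponentially stable repetitive control of strictly proper plants \cite{Hara} start from a demand for exact regulation. Here, no tracking accuracy is demanded. The bound of Xie and Guo \cite{XieGuo} on tolerable nonparametric uncertainty concerns boundedness in discrete time. In continuous time, boundedness and approximate tracking can be achieved with bounded adaptive gains \cite{IlchmannRyan}. It is uniqueness of the steady state that fails.

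Adding a stiff double well to the plant does not prove the dichotomy, since integral action may expel the state from either well. Instead, we find two excitations whose steady-state responses are apart at all times at which the excitations differ. A single nonlinearity then imitates one excitation near the first response and the other near the second. The pair comes from an elementary estimate for alternating pulse trains and a fixed-point argument of the type introduced in \cite{Browder,KKM}. The viewpoint that uniqueness under all local interventions is a rigid constraint is borrowed from the study of causal loops in \cite{BaumelerWolf}, although no result from there is used.

Section~\ref{sec:problem} defines the plants and objectives and treats constant gains. The dichotomy is proved in Section~\ref{sec:obstruction} and the bandwidth bound in Section~\ref{sec:bandwidth}. Section~\ref{sec:positive} presents the design with diverging gain, Section~\ref{sec:scalar} treats scalar plants, and Section~\ref{sec:conclusion} discusses what remains open.

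\section{Problem formulation}
\label{sec:problem}

\subsection{Model class}

Consider the plant
\begin{equation}
\label{eq:plant}
\dot q=Aq+b\big(u+f(t,q)\big),\qquad q\in\mathbb R^n,\quad u\in\mathbb R,
\end{equation}
where the Hurwitz matrix $A$ and the vector $b\ne0$ are known and the full state is measured. The unknown function $f$ has period $T$ in $t$ and includes the excitation. We identify a plant with its function $f$.

For $k\in\{0,1,\dots,\infty\}$, let $\mathcal F^k$ be the set of such functions that are of class $C^k$, globally Lipschitz in $q$, and bounded together with each partial derivative of order at most $k$. The values of these bounds are not available to the design. The unmodeled nonlinearities of \cite{LiDankowicz} correspond to $k=1$.

Let $C^k_T$ be the space of $T$-periodic $C^k$ functions of time, with its usual Banach or Fr\'echet topology. For finite $l$, let $\|d\|_l$ be the largest supremum norm of a derivative of $d$ of order at most $l$. A subset of an open set in $C_T^k$ is \emph{residual} if its complement in that set is a countable union of nowhere dense sets. Residual sets are dense by Baire's theorem.

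Except in Sections~\ref{sec:positive} and~\ref{sec:scalar}, we assume that $b$ and $Ab$ are linearly independent, and fix a row vector $c$ with
\begin{equation}
\label{eq:c}
cb=0,\qquad cAb=1.
\end{equation}
Then $y=cq$ satisfies
\begin{equation}
\label{eq:y}
\ddot y=cA^2q+u+f(t,q).
\end{equation}
Both mechanical examples in \cite{LiDankowicz} satisfy \eqref{eq:c}, with $y$ the displacement of the actuated mass. A function $f$ that depends only on $t$ and $y$ then represents a time-periodic nonlinear spring.

\subsection{Control objectives}

Fix a $T$-periodic $C^2$ reference $r$ with $\dot r-Ar=b\rho$ for some scalar function $\rho$, and let
\[
x=q-r,\qquad g(t)=f(t,r(t))-\rho(t).
\]
The reference is an orbit of the uncontrolled plant if and only if $g\equiv0$.

A \emph{finite-dimensional controller of class $C^k$} is a system
\begin{equation}
\label{eq:controller}
\dot z=F(t,z,q),\qquad u=U(t,z,q),\qquad z\in\mathbb R^m,
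\end{equation}
where $F$ and $U$ are of class $C^k$, $T$-periodic in $t$, and locally Lipschitz in $(z,q)$ uniformly in $t$. They may depend on $r$ in any way. The state $z$ may contain gains, parameter estimates, reference models, observers, and harmonic compensators.

Fix also a closed region $\mathcal C\subset(\mathbb R/T\mathbb Z)\times\mathbb R^n\times\mathbb R^m$ of permitted initial conditions $(t,q,z)$, with nonempty interior. It may be the whole space, or may encode restrictions such as a lower bound on a gain.

\begin{definition}
The controller \emph{settles} $f$ if there is a $T$-periodic pair $(q_f,u_f)$ such that every closed-loop solution that starts in $\mathcal C$ exists and remains in $\mathcal C$ for all later times, and satisfies
\[
q(t)-q_f(t)\to0,\qquad u(t)-u_f(t)\to0\qquad(t\to\infty).
\]
\end{definition}

The state $z$ is not required to converge or to be bounded. If $f=d(t)$ is a pure excitation, the condition on $q$ follows from that on $u$, since $A$ is Hurwitz.

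\subsection{Proportional feedback}

As a benchmark, suppose that a stiffness bound is known. Let $\mathcal S_L$ consist of those $f\in\mathcal F^0$ that depend only on $t$ and $y$ and have Lipschitz constant at most $L$ in $y$. This class contains all the linear plants $f=\rho+\delta$ with $\delta\in C^0_T$.

Let $\|u\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $u$. For a controller that settles the linear plants, define its \emph{bandwidth} at amplitude $\eta>0$ by
\begin{equation}
\label{eq:bandwidth}
\Lambda(\eta)=\frac1\eta\sup\big\{\|u_{\rho+\delta}\|_{\rm Lip}:\ \delta\in C^0_T,\ \|\delta\|_0\le\eta\big\}.
\end{equation}
This measures the size and slew rate of the steady-state input when no nonlinearity is present.

Call the plant \emph{minimum phase} if $A-bcA^2$ is Hurwitz on its invariant subspace $\ker c\cap\ker cA$. This is automatic for $n=2$.

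\begin{proposition}
\label{prop:constant}
Suppose that the plant is minimum phase and let $\Omega=1+\sqrt L$. The feedback $u=-(cA^2+2\Omega cA+\Omega^2c)x$ settles every $f\in\mathcal S_L$ from all initial conditions, with steady state $(r,0)$ when $g\equiv0$. Moreover, $\Lambda(\eta)\le K\Omega$ for all $\eta$, where $K$ depends only on $A$, $b$, and $c$.
\end{proposition}

\begin{proof}
The signal $v=cx$ satisfies
\[
\ddot v+2\Omega\dot v+\Omega^2v=f(t,cr+v)-\rho.
\]
The impulse response $te^{-\Omega t}$ of the left-hand side is nonnegative with integral $\Omega^{-2}$, and $L\Omega^{-2}<1$. The contraction principle gives a unique $T$-periodic solution, which is zero when $g\equiv0$. All solutions are bounded. The difference $w$ of any two satisfies $\limsup|w|\le L\Omega^{-2}\limsup|w|$, and so tends to zero.

The eigenvalues of the closed-loop matrix are $-\Omega$, twice, and those in the minimum-phase condition. Hence $x$ and $u$ converge as well.

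For $f=\rho+\delta$, the steady state satisfies $|v^{(j)}|\le K'\Omega^{j-2}\|\delta\|_0$ for $j=0,1,2$. Complete $cx$ and $cAx$ to linear coordinates by rows that annihilate $b$. The added coordinates obey a fixed Hurwitz system driven by $v$ and $\dot v$. Thus $x$, $u$, and $\dot x$ are bounded by fixed multiples of $\|\delta\|_0$. The claim follows from $\dot u=-cA^2\dot x-2\Omega\ddot v-\Omega^2\dot v$. \qed
\end{proof}

\section{An obstruction to adaptive control strategies}
\label{sec:obstruction}

\subsection{Main result}

We now drop the slope bound. Given a nominal nonlinearity $f_0$ and an excitation $d$, we abbreviate the steady state of $f_0+d$ by $(q_d,u_d)$.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:c}. Let $k\in\{0,1,\dots,\infty\}$ and $f_0\in\mathcal F^k$. Suppose that a finite-dimensional controller of class $C^k$ settles $f_0+d$ for every $d$ in a nonempty open set $\mathcal D\subset C^k_T$. Then at least one of the following holds.
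\begin{itemize}
\item[(i)] For every $d$ in a residual subset of $\mathcal D$, every closed-loop solution that starts in $\mathcal C$ satisfies $|z(t)|\to\infty$.
\item[(ii)] There is $d_0\in\mathcal D$ with the following property. For every $\eta>0$ there is $\tilde f\in\mathcal F^k$, depending only on $t$ and $y$ and with $|\tilde f|\le\eta$, such that the closed loop with plant $f_0+d_0+\tilde f$ has two solutions along which $(q,u)$ is $T$-periodic and whose responses $q$ differ. Each of these periodic pairs attracts the pairs $(q,u)$ from a nonempty open set of initial states in $\mathcal C$ at $t=0$.
\end{itemize}
If (i) fails and $d\mapsto u_d$ is not constant on any nonempty open subset of $\mathcal D$, then the two inputs in (ii) can also be made to differ, provided that $\tilde f$ may depend on all of $q$.
\end{theorem}

Near each of the two responses, the constructed plant coincides with a plant $f_0+d$ with $d\in\mathcal D$. Both steady states therefore inherit whatever local stability the controller achieves on those plants.

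\begin{corollary}
\label{cor:main}
Assume \eqref{eq:c}, let $\eta>0$, and let $\mathcal D=\{d\in C^k_T:\|d\|_0<\eta\}$. Consider a finite-dimensional controller of class $C^k$.
\begin{itemize}
\item[(a)] If it settles every $f\in\mathcal F^k$ with $\sup|f-f_0|<\eta$, then (i) holds.
\item[(b)] Take $f_0=0$. Suppose that, for every $f\in\mathcal F^k$ with $\sup|f|<\eta$, all solutions that start in $\mathcal C$ remain in $\mathcal C$, are bounded, and have inputs that converge to one $T$-periodic signal $u_f$. Then $d\mapsto u_d$ is locally constant on an open dense subset of $\mathcal D$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), alternative (ii) with a sufficiently small $\tilde f$ contradicts the hypothesis. In (b), the controller settles every $d\in\mathcal D$, and (i) fails on every nonempty open subset of $\mathcal D$. By the last assertion of the theorem, each such subset contains a nonempty open set on which $u_d$ is constant. \qed
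\end{proof}

The exception in (b) cannot be removed, as the controller $u\equiv0$ shows. It is of no use for Newton's method. Indeed, if a controller acts only on $x=q-r$, then on a linear plant a change of reference is equivalent to a change of excitation. The recorded input would thus be locally independent of the reference.

\subsection{Alternating pulse trains}

The first step shows that a slowly varying force cannot hold a mass near the same position at every pulse of an alternating pulse train. The slow force may be arbitrarily large.

\begin{lemma}
\label{lem:pulse}
For every integer $l\ge0$ there is $\varepsilon\in(0,1/4)$ with the following property. Let $\varphi\ge0$ be continuous, with unit integral and support in $[-\varepsilon,\varepsilon]$. Let $w_0,\dots,w_{l+3}\in[0,1]$ with $w_1=1$. Suppose that, on $[-1/2,l+7/2]$,
\[
Y''(\tau)=\sum_{i=0}^{l+3}(-1)^iw_i\,\varphi(\tau-i)+Q(\tau)+e(\tau),
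\]
where $Q$ is a polynomial of degree at most $l$ and $e$ is continuous with $|e|\le\varepsilon$. Then $|Y|>\varepsilon$ throughout $[i-\varepsilon,i+\varepsilon]$ for at least one $i\in\{0,\dots,l+3\}$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. Each has points $\tau_i$ with $|\tau_i-i|\le\varepsilon$ and $|Y(\tau_i)|\le\varepsilon$ for $i=0,\dots,l+3$.

Write $Y=P+J$, where $J$ is obtained by integrating the pulses and $e$ twice from $-1/2$. Then $P$ is a polynomial of degree at most $l+2$. The functions $J$ are uniformly bounded, so the polynomials $P$ are uniformly bounded at $l+4$ points that are at least $1/2$ apart. By interpolation, their coefficients are bounded.

Pass to a subsequence along which $P$ and the weights converge. The limits satisfy
\[
P(j)+\sum_{i=0}^{l+3}(-1)^iw_i\max\{j-i,0\}=0,\qquad j=0,\dots,l+3.
\]
Second differences give
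\[
(-1)^jw_j=-\big(P(j+1)-2P(j)+P(j-1)\big),\qquad j=1,\dots,l+2.
\]
The right-hand side is a polynomial in $j$ of degree at most $l$. Its difference of order $l+1$ vanishes, so
\[
\sum_{j=0}^{l+1}\binom{l+1}{j}w_{j+1}=0.
\]
This is impossible, since the weights are nonnegative and $w_1=1$. \qed
\end{proof}

\subsection{A fixed-point argument}

Lemma~\ref{lem:pulse} provides one pulse location at which the response stays away from zero. We need a pulse train whose response stays away from zero at \emph{all} of its active pulses. The next statement requires only continuous dependence of the response on the excitation.

\begin{proposition}
\label{prop:fixed}
For every integer $l\ge0$ there is $\sigma_l>0$ with the following property. Let $\eta>0$ and $\mathcal P=\{\delta\in C^\infty_T:\|\delta\|_l\le\eta\}$. Let $\delta\mapsto v_\delta$ map $\mathcal P$ into $C^2_T$, continuously with respect to the supremum norms, and suppose that $\nu_\delta=\ddot v_\delta-\delta$ is of class $C^l$. Let $h=T/M\le1$, with $M$ a positive even integer, and suppose that for all $\delta\in\mathcal P$
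\begin{equation}
\label{eq:modulus}
\big|\nu_\delta^{(l)}(t)-\nu_\delta^{(l)}(t')\big|\le\sigma_l\eta
\qquad\text{whenever }|t-t'|\le(l+4)h.
\end{equation}
Then there is a nonzero $\delta\in\mathcal P$ such that
\begin{equation}
\label{eq:separation}
|v_\delta(t)|\ge\sigma_l\eta h^{l+2}\qquad\text{for all }t\in\operatorname{supp}\delta.
\end{equation}
\end{proposition}

\begin{proof}
Take $\varepsilon$ from Lemma~\ref{lem:pulse}, fix a smooth $\varphi$ as in that lemma, and set
\[
\sigma_l=\frac{\varepsilon}{(l+4)^l\|\varphi\|_l},\qquad
\alpha=\frac{\eta h^l}{\|\varphi\|_l}.
\]
Let $\Delta$ be the simplex of probability vectors $\lambda$ indexed by $\mathbb Z/M\mathbb Z$. Put $w_i=\lambda_i/\max_j\lambda_j$ and
\[
\delta_\lambda(t)=\alpha\sum_{i\in\mathbb Z}(-1)^iw_i\,\varphi(t/h-i).
\]
This function is nonzero, depends continuously on $\lambda$, and is $T$-periodic because $M$ is even. Its pulses lie in the disjoint intervals $I_i=[(i-\varepsilon)h,(i+\varepsilon)h]$. Since $h\le1$, it belongs to $\mathcal P$. Define continuous functions on $\Delta$ by
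\[
m_i(\lambda)=\max\Big\{0,\ \min_{t\in I_i}|v_{\delta_\lambda}(t)|-\varepsilon\alpha h^2\Big\},\qquad i\in\mathbb Z/M\mathbb Z.
\]

We claim that they have no common zero. Given $\lambda$, choose $j$ with $w_{j+1}=1$ and let
\[
Y(\tau)=\frac{(-1)^j}{\alpha h^2}\,v_{\delta_\lambda}\big(h(\tau+j)\big),\qquad -\tfrac12\le\tau\le l+\tfrac72.
\]
The corresponding time interval has length $(l+4)h$. By \eqref{eq:modulus}, the function $\nu_{\delta_\lambda}$ differs there from a Taylor polynomial of degree $l$ by at most $((l+4)h)^l\sigma_l\eta=\varepsilon\alpha$. Thus $Y$ satisfies the hypotheses of Lemma~\ref{lem:pulse} with the weights $w_{j+i}$. This proves the claim.

It follows that
\[
\lambda\mapsto\Big(m_i(\lambda)\Big/\sum_j m_j(\lambda)\Big)_{i\in\mathbb Z/M\mathbb Z}
\]
is a continuous map of $\Delta$ into itself. By Brouwer's theorem, it has a fixed point $\lambda$. There, $\lambda_i>0$ implies $m_i(\lambda)>0$. Hence $|v_{\delta_\lambda}|>\varepsilon\alpha h^2\ge\sigma_l\eta h^{l+2}$ on every interval $I_i$ that carries a pulse. \qed
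\end{proof}

Periodicity is essential. The pulse locations lie on a circle, so the largest pulse has neighbors on both sides. For an initial-value problem the conclusion is false, since the response vanishes at the start of the first active pulse.

\subsection{Construction of the nonlinearity}
\label{sec:glue}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,\infty)$. Let $H$ be either the row $c$ or the identity matrix. Suppose that $\delta\in C^k_T$ and that two $T$-periodic $C^k$ curves $q^0$ and $q^1$ satisfy
\[
|H(q^1(t)-q^0(t))|\ge\vartheta>0\qquad\text{for all }t\in\operatorname{supp}\delta.
\]
Define
\begin{equation}
\label{eq:glue}
\tilde f(t,q)=\delta(t)\,\chi\big(|H(q-q^1(t))|/\vartheta\big).
\end{equation}
Then $\tilde f\in\mathcal F^k$ and $|\tilde f|\le\|\delta\|_0$. As a function of $Hq$, it has Lipschitz constant at most $\|\delta\|_0\|\chi'\|_0/\vartheta$. By the triangle inequality, for all $t$,
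\begin{equation}
\label{eq:tubes}
\tilde f(t,q)=
\begin{cases}
0&\text{if }|H(q-q^0(t))|\le\vartheta/3,\\
\delta(t)&\text{if }|H(q-q^1(t))|\le\vartheta/3.
\end{cases}
\end{equation}
The two tubes may overlap, but only at times when $\delta(t)=0$.

\subsection{Proof of Theorem~\ref{thm:main}}

Assume that (i) fails.

\paragraph{Step 1: an open set with bounded initial states.}
For $R\in\mathbb N$, let $\mathcal D_R$ consist of those $d\in\mathcal D$ for which some solution starts in $\mathcal C$ at $t=0$, has $|(q(0),z(0))|\le R$, and has a $T$-periodic pair $(q,u)$ for $t\ge0$. This pair is necessarily $(q_d,u_d)$. We do not require $z$ to be periodic.

Suppose that $d_j\in\mathcal D_R$ converge uniformly to $d\in\mathcal D$. Along a subsequence, the corresponding initial states converge in $\mathcal C$. The solution for $d$ from the limit state exists for all $t\ge0$. By continuous dependence, it is the locally uniform limit of the solutions for $d_j$. Its pair $(q,u)$ is therefore $T$-periodic and equals $(q_d,u_d)$. This shows that $\mathcal D_R$ is closed in $\mathcal D$. Since the argument applies to every subsequence, $d\mapsto(q_d,u_d)$ is also continuous on $\mathcal D_R$ with respect to the supremum norms.

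Next, suppose that some solution for $d\in\mathcal D$ starts in $\mathcal C$ and has $z(t_j)$ bounded for a sequence $t_j\to\infty$. Along a subsequence, the points $(t_j\bmod T,q(t_j),z(t_j))$ converge in $\mathcal C$. The solution through the limit point is a limit of shifts of the original solution by multiples of $T$. Along it, $(q,u)=(q_d,u_d)$. Restarting this solution at a multiple of $T$ shows that $d\in\mathcal D_R$ for some $R$.

If all the sets $\mathcal D_R$ were nowhere dense, (i) would therefore hold. Hence some $\mathcal D_R$ contains a nonempty open set $\mathcal O$.

\paragraph{Step 2: uniform regularity.}
Fix $d_0\in\mathcal O$. There is a finite $l\le k$ such that, for all sufficiently small $\eta>0$, we have $d_0+\mathcal P\subset\mathcal O$, with $\mathcal P$ as in Proposition~\ref{prop:fixed}. For finite $k$, take $l=k$. For $k=\infty$, this follows from the definition of the topology. It suffices to prove (ii) for such small $\eta$.

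For each $\delta\in\mathcal P$, choose a solution as in the definition of $\mathcal D_R$ with $d=d_0+\delta$. The initial states lie in a fixed compact set, from which all solutions for $d_0$ exist on $[0,2T]$. After decreasing $\eta$, continuous dependence bounds the chosen solutions uniformly on $[0,2T]$. The closed-loop vector field is of class $C^l$, and the excitations are bounded in $C^l$. Successive differentiation therefore bounds the derivatives of $(q,z)$ up to order $l+1$, uniformly in $\delta$.

Along the chosen solution, let
\[
W_\delta(t)=cA^2q(t)+U(t,z(t),q(t))+f_0(t,q(t)).
\]
This function is $T$-periodic. Its derivative of order $l$ is a polynomial in two kinds of quantities. The first are derivatives of $(q,z)$ of order at most $l$, which are uniformly bounded and uniformly Lipschitz. The second are partial derivatives of $U$ and $f_0$ of order at most $l$, which are uniformly continuous on compact sets. The functions $W_\delta^{(l)}$, $\delta\in\mathcal P$, thus have a common modulus of continuity.

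\paragraph{Step 3: two periodic steady states.}
Let $v_\delta=c(q_{d_0+\delta}-q_{d_0})$. It depends continuously on $\delta$ by Step~1. By \eqref{eq:y},
\[
\ddot v_\delta-\delta=W_\delta-W_0.
\]
Step~2 gives \eqref{eq:modulus} for every sufficiently large even $M$. Proposition~\ref{prop:fixed} then provides a nonzero $\delta\in\mathcal P$ that satisfies \eqref{eq:separation}.

Put $d_1=d_0+\delta$. Define $\tilde f$ by \eqref{eq:glue}, with $H=c$, $q^0=q_{d_0}$, $q^1=q_{d_1}$, and $\vartheta=\sigma_l\eta h^{l+2}$. By \eqref{eq:tubes}, the plant $f_0+d_0+\tilde f$ equals $f_0+d_i$ in the tube about $q_{d_i}$, for $i=0,1$. The two chosen solutions are therefore solutions for this single plant. Their responses differ on the nonempty set $\operatorname{supp}\delta$.

\paragraph{Step 4: open sets of attraction.}
Fix $i\in\{0,1\}$ and consider first the plant $f_0+d_i$. Choose $t_0\in[0,T)$ and an open ball $B$ of states with $\{t_0\}\times B\subset\mathcal C$. For $j\ge1$, let $E_j$ be the set of states in $B$ whose solutions remain in the closed tube about $q_{d_i}$ for all $t\ge jT$.

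These sets are closed in $B$, and they cover $B$ because the controller settles $f_0+d_i$. By Baire's theorem, some $E_j$ has nonempty interior. The flow from $t_0$ to $jT$ is a homeomorphism between open sets. It maps this interior onto an open set of states in $\mathcal C$, which by periodicity we may regard as initial states at $t=0$.

The solutions from these states never leave the tube, and their pairs $(q,u)$ converge to $(q_{d_i},u_{d_i})$. They are also the solutions for the plant $f_0+d_0+\tilde f$. This proves (ii).

\paragraph{Step 5: different inputs.}
Suppose that $d\mapsto u_d$ is not constant on any nonempty open subset of $\mathcal D$. If $u_{d_1}\ne u_{d_0}$, we are done. Otherwise, $q_{d_0}$ and $q_{d_1}$ solve the same Lipschitz differential equation on each interval complementary to $\operatorname{supp}\delta$. They differ at its endpoints, and hence throughout. Thus $q_{d_1}(t)\ne q_{d_0}(t)$ for all $t$.

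By Step~1, the same is true with $d_1$ replaced by any nearby $d\in\mathcal O$. Choose such a $d$ with $u_d\ne u_{d_0}$ and $\|d-d_0\|_0\le2\eta$. Apply \eqref{eq:glue} with the identity matrix as $H$, with $\delta=d-d_0$, and with $q^1=q_d$, and repeat Step~4. Since $\eta$ can be arbitrarily small, the proof is complete. \qed

\subsection{Controllers with time delays}

Memory in the form of delayed arguments does not remove the obstruction. Allow $F$ and $U$ in \eqref{eq:controller} to depend also on the values of $(z,q)$ at finitely many fixed delays. Initial conditions are now continuous histories in $\mathcal C$. This class includes time-delayed feedback and repetitive controllers with a strictly proper filter in the memory loop.

\begin{corollary}
Assume \eqref{eq:c}. Suppose that such a controller, with $F$ and $U$ of class $C^k$, settles every $f\in\mathcal F^k$. Then, for every $f_0\in\mathcal F^k$ and every $d$ in a residual subset of $C^k_T$, all solutions for $f_0+d$ with histories in $\mathcal C$ are unbounded.
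\end{corollary}

\begin{proof}
Redefine $\mathcal D_R$ by the existence of a solution in $\mathcal C$ on all of $\mathbb R$ that is bounded by $R$ and has a $T$-periodic pair $(q,u)$. By the Arzel\`a--Ascoli theorem, shifts of any bounded solution accumulate on such a solution. The same theorem shows, as in Step~1, that $\mathcal D_R$ is closed and that the steady state is continuous on it.

Successive differentiation on $\mathbb R$ gives the bounds of Step~2. If some $\mathcal D_R$ had an interior point, Step~3 would produce a plant in $\mathcal F^k$ with two periodic responses, contrary to the hypothesis. \qed
\end{proof}

\section{Bandwidth requirements}
\label{sec:bandwidth}

When the stiffness bound $L$ is known, one might still hope that adaptation lets the controller use a small gain on benign plants. We show that independence of initial conditions rules this out.

No state equations are needed. A \emph{general controller} is any set of pairs $(q,u)$ on $[0,\infty)$, with $q$ continuous and $u$ measurable and locally bounded, that is invariant under the shift $t\mapsto t+T$. It lists the signals that the controller permits, over all initial values of its memory. The closed-loop solutions are those pairs that satisfy \eqref{eq:plant} in integral form. The controller settles $f$ if closed-loop solutions exist and all of them converge to the same $T$-periodic pair. This definition admits discontinuous, switching, sampled, and infinite-dimensional designs.

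\begin{theorem}
\label{thm:bandwidth}
Assume \eqref{eq:c}. There is $K_0>0$, depending only on $A$, $b$, $c$, and $T$, with the following property. Suppose that a general controller settles every $f\in\mathcal S_L$, and that $\delta\mapsto q_{\rho+\delta}$ is continuous in the supremum norms on $\{\delta\in C^0_T:\|\delta\|_0\le\eta\}$. Then
\[
\Lambda(\eta)\ge K_0\sqrt L-1.
\]
\end{theorem}

\begin{proof}
We may assume that $\Lambda=\Lambda(\eta)$ is finite. The constants $K_1,K_2,K_3$ below depend only on $A$, $b$, $c$, and $T$.

The periodic limits satisfy \eqref{eq:plant}. For $v_\delta=c(q_{\rho+\delta}-q_\rho)$, we therefore have
\[
\ddot v_\delta-\delta=(u_{\rho+\delta}-u_\rho)+cA^2(q_{\rho+\delta}-q_\rho).
\]
Since $A$ is Hurwitz, the right-hand side has Lipschitz constant at most $K_1(\Lambda+1)\eta$. Let $M$ be the smallest positive even integer such that
\[
h=\frac TM\le\min\Big\{1,\ \frac{\sigma_0}{4K_1(\Lambda+1)}\Big\}.
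\]
Then $1/h\le K_2(\Lambda+1)$, and \eqref{eq:modulus} holds with $l=0$. Proposition~\ref{prop:fixed} gives a nonzero $\delta$ with $\|\delta\|_0\le\eta$ and $|v_\delta|\ge\vartheta=\sigma_0\eta h^2$ on its support.

Define $\tilde f$ by \eqref{eq:glue}, with $H=c$, $q^0=q_\rho$, and $q^1=q_{\rho+\delta}$. Its Lipschitz constant in $y$ is at most
\[
\frac{\|\chi'\|_0}{\sigma_0h^2}\le K_3(\Lambda+1)^2.
\]
Take one closed-loop solution for $\rho$ and one for $\rho+\delta$. After a shift by a sufficiently large multiple of $T$, they remain in the respective tubes in \eqref{eq:tubes}. They are then closed-loop solutions for $\rho+\tilde f$ with different limits. Hence $\rho+\tilde f\notin\mathcal S_L$, which forces $L<K_3(\Lambda+1)^2$. \qed
\end{proof}

For minimum-phase plants, Proposition~\ref{prop:constant} shows that the order $\sqrt L$ is optimal. Recall that $\Lambda$ is measured on linear plants only. In mechanical terms, the controller must operate at the natural frequency of the stiffest admissible spring, up to a constant factor, whether or not that spring is present.

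\section{Adaptive control with a diverging gain}
\label{sec:positive}

Alternative (i) of Theorem~\ref{thm:main} does occur. The following high-gain adaptive design, of a classical type \cite{Ilchmann}, extends the scalar design of \cite{LiDankowicz} to every dimension.

\subsection{Control design}

Let $P$ be the positive definite solution of $PA+A^\mathsf TP=-I$, and let $\Gamma>0$. Consider
\begin{equation}
\label{eq:adaptive}
u=-\kappa s,\qquad s=b^\mathsf TPx,\qquad
\dot\kappa=\Gamma\kappa\,\frac{u^2}{1+u^2},
\end{equation}
on the region $\mathcal C=\{\kappa\ge1\}$.

\begin{theorem}
\label{thm:positive}
For every Hurwitz $A$ and $b\ne0$, the controller \eqref{eq:adaptive} settles every $f\in\mathcal F^1$, with $(q_f,u_f)=(r,-g)$. In particular, the steady-state input vanishes exactly when $r$ is an orbit of the uncontrolled plant. If $g\not\equiv0$, then $\kappa$ grows exponentially, while $x$ and $u+g$ decay exponentially at rates that may depend on $g$.
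\end{theorem}

\subsection{Lyapunov analysis}

\begin{proof}
Let $\gamma(t,x)=f(t,x+r)-\rho$, which is bounded and has bounded first derivatives. The function $V=x^\mathsf TPx$ satisfies
\begin{equation}
\label{eq:V}
\dot V=-|x|^2-2\kappa s^2+2s\gamma\le-|x|^2+\frac{\gamma^2}{2\kappa}.
\end{equation}
Thus $x$ is bounded. Since $0\le\dot\kappa\le\Gamma\kappa$, solutions exist for all later times and remain in $\mathcal C$.

Put $\beta=b^\mathsf TPb>0$ and $\mu=\gamma+b^\mathsf TPAx/\beta$. Then $\mu$ is bounded, $|\mu-g|\le K|x|$ for a constant $K$, and
\begin{equation}
\label{eq:udot}
\dot u=\frac{\dot\kappa}{\kappa}u-\beta\kappa(u+\mu).
\end{equation}
If $\kappa$ is bounded, so is $u=-\kappa s$. If not, then eventually $\beta\kappa\ge2\Gamma$, and $|u|$ decreases whenever $|u|>2\sup|\mu|$. In both cases $u$ is bounded, and hence so are $\dot x$ and $\dot\mu$.

Suppose first that $\kappa$ is bounded. Then $u^2/(1+u^2)$ is integrable and $\dot u$ is bounded. Barbalat's lemma, which states that a uniformly continuous function with a convergent integral tends to zero, gives $u\to0$. Thus $s\to0$, and the equality in \eqref{eq:V} gives $x\to0$. The right-hand side of \eqref{eq:udot} is Lipschitz in time, so the same lemma gives $\dot u\to0$. It follows that $\mu\to0$ and $g\to0$. By periodicity $g\equiv0$, and the asserted limits hold.

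Suppose next that $\kappa\to\infty$. Then \eqref{eq:V} gives $x\to0$. By \eqref{eq:udot}, the signal $e=u+\mu$ satisfies $|\dot e+\beta\kappa e|\le K'$ for a constant $K'$. Consequently,
\begin{equation}
\label{eq:e}
\frac{\mathrm d}{\mathrm dt}e^2\le-\beta e^2+\frac{K'^2}{\beta\kappa}.
\end{equation}
Hence $e\to0$ and $u+g\to0$.

If $g\not\equiv0$, only the second case is possible. The increase of $\log\kappa$ over one period then tends to
\[
\Gamma\int_0^T\frac{g^2}{1+g^2}\,\mathrm dt>0.
\]
Thus $1/\kappa$ decays exponentially. By \eqref{eq:V} and \eqref{eq:e}, so do $x$, $e$, and $u+g$. \qed
\end{proof}

\section{Scalar systems}
\label{sec:scalar}

The assumption that $b$ and $Ab$ are independent is necessary for Theorem~\ref{thm:main}. The following statement applies, in particular, when $n=1$.

\begin{proposition}
\label{prop:scalar}
Suppose that $Ab=-ab$ with $a>0$. There is a smooth linear $T$-periodic controller with one state that settles every linear plant $f=d(t)$, with all solutions bounded. For every $f\in\mathcal F^0$, its closed loop admits at most one $T$-periodic pair $(q,u)$.
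\end{proposition}

\begin{proof}
Choose a row $\ell$ with $\ell b=1$. Choose nonzero $\psi_1,\psi_2\ge0$ in $C^\infty_T$, supported modulo $T$ in $(0,T/2)$ and $(T/2,T)$, respectively. For small $\epsilon>0$, let
\[
\dot z=\psi_1(t)\,\ell q,\qquad u=-\epsilon\,\psi_2(t)z.
\]
The dynamics on the quotient $\mathbb R^n/\mathbb Rb$ are unforced and Hurwitz.

For a linear plant, the two remaining Floquet multipliers equal $e^{-aT}$ and $1$ at $\epsilon=0$. Let $p>0$ be the periodic solution of $\dot p=-ap+\psi_2$. First-order perturbation moves the second multiplier to
\[
1-\epsilon\int_0^T\psi_1p\,\mathrm dt+O(\epsilon^2).
\]
The closed loop is therefore exponentially stable for small $\epsilon>0$.

Now take any $f\in\mathcal F^0$ and two solutions with $T$-periodic pairs $(q,u)$. Both responses lie in $\mathbb Rb$, so their difference is $bv$ for a scalar function $v$. Along each solution, $z$ is constant during the second half of each period. Periodicity of $u$ makes this constant the same in all periods. Hence $\int_0^T\psi_1v\,\mathrm dt=0$, and $v(t_0)=0$ for some $t_0$.

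If $\zeta$ is the difference of the two constants, then
\[
\dot v=\theta(t)v-\epsilon\,\psi_2(t)\zeta
\]
with $\theta$ bounded and measurable. Variation of constants shows that $v(t_0+T)$ is a nonzero multiple of $\zeta$. Since $v(t_0+T)=0$, we obtain $\zeta=0$ and $v\equiv0$. \qed
\end{proof}

For this controller and $f_0=0$, both alternatives of Theorem~\ref{thm:main} fail. We do not claim that its periodic response is attracting for every nonlinear plant.

\section{Conclusion}
\label{sec:conclusion}

For multi-dimensional plants that satisfy \eqref{eq:c}, smooth finite-dimensional feedback cannot combine a steady state independent of initial conditions, a bounded controller state, and freedom from a slope bound on the unmodeled nonlinearity. The divergence seen in the scalar design of \cite{LiDankowicz} must therefore recur in every such extension to these plants that retains the first and third properties. With a stiffness bound and a continuously varying steady state, adaptation does not lower the order of the required bandwidth.

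Continuation algorithms that use bounded adaptation in this setting must accordingly allow the steady state to depend on the history of the experiment. One option is to treat the adapted gains as part of the algorithm's state and to hold them fixed during each Newton iteration.

The results have definite limits. The nonlinearities constructed here depend explicitly on time, as the model class of \cite{LiDankowicz} permits, and the case of time-invariant nonlinearities remains open. Theorem~\ref{thm:main} does not cover sliding-mode control, unfiltered repetitive control, or other designs that are less smooth than the plant class. Such designs remain subject to Theorem~\ref{thm:bandwidth} when its continuity hypothesis holds. Finally, it is open whether a smooth finite-dimensional controller can settle every scalar plant with a bounded state.

\end{document}
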